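# A Short Proof of the Iteration Bounds for Kernel-Based Interior-Point Methods over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Lesaja and Roos bounded the number of iterations of an interior-point method for monotone linear complementarity problems over symmetric cones. Their theorem covers every eligible kernel function and assumes a strictly feasible starting point near the central path. We give a short proof of it, for the same algorithm and the same default step size. The key fact is that the Nesterov–Todd scaling of a primal-dual pair minimizes the sum of the two barrier values over all scalings. We derive this from compactness and a single first derivative. The proof uses no majorization, no Peirce decomposition and no second derivatives of spectral functions. One further computation gives the large- and small-update bounds for all ten kernel functions that they considered.

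**Keywords** Linear complementarity problem · Euclidean Jordan algebra · Interior-point method · Kernel function · Nesterov–Todd scaling

## 1 Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. Let $\bar q\in V$, and let $M:V\to V$ be a linear map with $\langle x,Mx\rangle\ge0$ for all $x$. The *monotone linear complementarity problem over symmetric cones* (SCLCP) asks for $x,s\in\mathcal K$ such that
$$s=Mx+\bar q,\qquad \langle x,s\rangle=0. \tag{1}$$

Primal-dual interior-point methods (IPMs) over symmetric cones go back to Nesterov and Todd [3], and were developed in Jordan-algebraic terms by Faybusovich [4] and by Schmieta and Alizadeh [5]. Peng, Roos and Terlaky [6] improved the bounds for large-update methods by replacing the logarithmic barrier with self-regular ones. Bai, El Ghami and Roos [7] then introduced the *eligible* kernel functions for linear optimization. Their analysis was carried over to complementarity problems over the orthant in [8], to linear optimization over symmetric cones by Vieira [9], and to problem (1) by Lesaja and Roos [1]. An extension to Cartesian $P_*(\kappa)$ problems appears in [10].

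The main result of [1] is its Theorem 6.1. It bounds the number of iterations for any eligible kernel function, given a strictly feasible start near the central path. Its proof draws on four groups of results, mostly from [7–9]:

1. A similarity relation for the new scaled iterate, and the exponential convexity inequality $2\Psi((P(x^{1/2})s)^{1/2})\le\Psi(x)+\Psi(s)$ for the barrier $\Psi$. The usual route to this inequality is a log-majorization theorem for the eigenvalues of $P(x^{1/2})s$. Tao, Jeong and Gowda [11] give a proof of that theorem based on eigenvalue monotonicity and determinant identities.
2. The second derivative of $\Psi$, written in Peirce coordinates with divided differences.
3. A chain of lemmas on the step size.
4. Two extremal results, which control the growth of $\Psi$ and the norm of its gradient.

We prove the same theorem from the spectral theorem, self-duality and the basic identities for the quadratic representation. The first group is replaced by a minimization argument (Theorem 4.1), and the second by averaging a scalar Taylor inequality (Lemma 4.1). The third becomes one estimate (Theorem 5.1). The fourth follows from the concavity of two univariate functions (Lemmas 5.1 and 5.2). No lemma of [1] or [7–9] is assumed in the proof of the main theorem.

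The algorithm, the step size, the bounds and the plan of estimating outer and inner iterations separately are due to [1, 7, 9]. What we contribute is the proof, and its tools also have precedents. Minimizing along an orbit and reading off the stationarity condition is the idea of Kempf and Ness [12]. In Jordan algebras, a related argument underlies the commutation principles of [13, 14]. The averaging in Lemma 4.1 is the standard proof of Klein's trace inequality [15], and Theorem 5.1 follows the pattern of the descent lemma for gradient methods. We are not aware of an earlier proof of exponential convexity along the lines of Theorem 4.1.

Section 2 collects the algebraic facts, and Sect. 3 describes the method. The two inequalities for the barrier are proved in Sect. 4 and applied in Sect. 5. Section 6 contains the main theorem, Sect. 7 the bounds for ten specific kernel functions, and Sect. 8 some closing remarks.

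## 2 Preliminaries

We use the following textbook facts [2, Chaps. II and III].

- **(J1)** We have $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. Every $x\in V$ can be written as $x=\sum_{i=1}^r\lambda_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame. Thus $c_i^2=c_i$, $c_i\circ c_j=0$ for $i\ne j$, $\operatorname{tr}c_i=1$, and $\sum_i c_i$ is the identity $e$. The eigenvalues $\lambda_i$, and the element $f(x):=\sum_i f(\lambda_i)c_i$ for a real function $f$, do not depend on the frame.
- **(J2)** The cone $\mathcal K$ is closed, convex and self-dual. It consists of the elements with non-negative eigenvalues. Its interior $\mathcal K^0$ consists of those with positive eigenvalues.
- **(J3)** Let $L(u)x:=u\circ x$ and $P(u):=2L(u)^2-L(u^2)$. The operator $P(u)$ is self-adjoint, and the fundamental formula $P(P(u)x)=P(u)P(x)P(u)$ holds. If $u\in\mathcal K^0$, then $P(u)\mathcal K^0=\mathcal K^0$ and $P(u)^{-1}=P(u^{-1})$.

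Both $x-\lambda_{\min}(x)e$ and $d+\|d\|e$ lie in $\mathcal K$, and hence so does their sum. Therefore
$$\lambda_{\min}(x+d)\ge\lambda_{\min}(x)-\|d\|. \tag{2}$$

A *scaling* of $(x,s)\in\mathcal K^0\times\mathcal K^0$ is a pair $(P(u)x,P(u)^{-1}s)$ with $u\in\mathcal K^0$. We call two pairs in $\mathcal K^0\times\mathcal K^0$ *equivalent* if they give the same value to each of the polynomials
$$J_k(x,s):=\big\langle (P(x)P(s))^kx,\;s\big\rangle,\qquad k=0,1,2,\dots$$

**Lemma 2.1** *(i) A pair is equivalent to each of its scalings. (ii) If $(y,y)$ and $(v,v)$ are equivalent, then $y$ and $v$ have the same eigenvalues, with multiplicities.*

*Proof* (i) By (J3), a scaling replaces $P(x)P(s)$ by $P(u)P(x)P(s)P(u)^{-1}$. Since $P(u)$ is self-adjoint, all factors $P(u)^{\pm1}$ cancel in $J_k$.

(ii) If $v=\sum_i\lambda_ic_i$, then $P(v)c_i=\lambda_i^2c_i$, so $J_k(v,v)=\sum_i\lambda_i^{4k+2}$. Hence $\sum_i\lambda_i^2f(\lambda_i^4)$ has the same value for $y$ and for $v$, for every polynomial $f$. The eigenvalues are positive, so an interpolating polynomial $f$ isolates the multiplicity of any one of them. $\square$

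## 3 The Interior-Point Method

Let $(x,s)$ be *strictly feasible*, that is, $x,s\in\mathcal K^0$ and $s=Mx+\bar q$. Its Nesterov–Todd point is
$$w:=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}.$$
Put $u:=w^{1/2}$. The fundamental formula gives $P(w)s=x$ and $P(u)^2=P(w)$. Hence, for $\mu>0$, there is a unique $v\in\mathcal K^0$ with
$$x=\sqrt\mu\,P(u)v,\qquad s=\sqrt\mu\,P(u)^{-1}v. \tag{3}$$
In particular, $(x,s)/\sqrt\mu$ is a scaling of $(v,v)$.

Let $\psi$ be a kernel function, as defined in Sect. 4. The barrier function and the proximity measure are
$$\Psi(v):=\operatorname{tr}\psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad \delta=\delta(v):=\tfrac12\|\psi'(v)\|.$$
With $\overline M:=P(u)MP(u)$, the search direction is defined by
$$d_s=\overline Md_x,\qquad d_x+d_s=-\psi'(v), \tag{4}$$
$$\Delta x:=\sqrt\mu\,P(u)d_x,\qquad \Delta s:=\sqrt\mu\,P(u)^{-1}d_s. \tag{5}$$
The map $\overline M$ is monotone, so $I+\overline M$ is invertible and (4) has a unique solution. We have $\Delta s=M\Delta x$, so every step preserves the linear equation in (1). Monotonicity also gives $\langle d_x,d_s\rangle\ge0$, whence
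$$\|d_x\|^2+\|d_s\|^2\le\|d_x+d_s\|^2=4\delta^2. \tag{6}$$

The method of [1] is as follows, where $v$ always refers to the current $x$, $s$ and $\mu$.

> **Generic Algorithm**
>
> *Input:* $\tau\ge1$, $\varepsilon>0$, $\theta\in\,]0,1[$, a strictly feasible pair $(x,s)$, and $\mu=\mu^0>0$ with $\Psi(v)\le\tau$.
>
> While $r\mu\ge\varepsilon$, perform an *outer iteration*:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: compute $(\Delta x,\Delta s)$ from (4) and (5), and replace $(x,s)$ by $(x,s)+\alpha(\Delta x,\Delta s)$.

We use the default step size $\alpha$, given in (9) below. The complexity of the method is measured by the total number of inner iterations.

## 4 Kernel Functions and Their Barriers

A *kernel function* is a three times differentiable function $\psi:\,]0,\infty[\,\to[0,\infty[$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$, such that $\psi(t)\to\infty$ both as $t\downarrow0$ and as $t\to\infty$. It is *eligible* [7] if

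- **(E1)** $t\psi''(t)+\psi'(t)>0$ for $t<1$;
- **(E2)** $\psi'''(t)<0$ for $t>0$;
- **(E3)** $2\psi''(t)^2-\psi'(t)\psi'''(t)>0$ for $t<1$;
- **(E4)** $\psi''(t)\psi'(\xi t)-\xi\psi'(t)\psi''(\xi t)>0$ for $t>1$ and $\xi>1$.

From now on $\psi$ is eligible. Let $\varrho:[0,\infty[\,\to[1,\infty[$ be the inverse of $\psi$ on $[1,\infty[$, and let $\rho:[0,\infty[\,\to\,]0,1]$ be the inverse of $-\frac12\psi'$ on $]0,1]$. Then $\varrho$ is increasing and $\rho$ is decreasing.

**Lemma 4.1** *If all eigenvalues of $x$ and $y$ are at least $m>0$, then*
$$0\le\Psi(y)-\Psi(x)-\langle\psi'(x),y-x\rangle\le\tfrac12\psi''(m)\|y-x\|^2.$$
*In particular, $\Psi$ is differentiable on $\mathcal K^0$, with $\nabla\Psi(x)=\psi'(x)$.*

*Proof* Write $x=\sum_i\lambda_ic_i$ and $y=\sum_j\nu_jc'_j$, and put $\pi_{ij}:=\langle c_i,c'_j\rangle$. These numbers are non-negative by (J2), and all their row and column sums equal $1$ by (J1). Expanding the inner products gives
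$$\Psi(y)-\Psi(x)-\langle\psi'(x),y-x\rangle=\sum_{i,j}\pi_{ij}\big[\psi(\nu_j)-\psi(\lambda_i)-\psi'(\lambda_i)(\nu_j-\lambda_i)\big],$$
$$\|y-x\|^2=\sum_{i,j}\pi_{ij}(\nu_j-\lambda_i)^2.$$
By Taylor's theorem and (E2), each bracket lies between $0$ and $\frac12\psi''(m)(\nu_j-\lambda_i)^2$. This proves the inequalities. By (2), they apply with $m=\lambda_{\min}(x)/2$ to all $y$ near $x$, which gives the last assertion. $\square$

The next theorem is the central step. It shows that the Nesterov–Todd scaling (3), which makes the two components of a pair equal, minimizes the sum of their barrier values.

**Theorem 4.1** *If $(x,s)$ is equivalent to $(v,v)$, then $2\Psi(v)\le\Psi(x)+\Psi(s)$.*

*Proof* We minimize $\Psi(y)+\Psi(z)$ over all pairs $(y,z)$ equivalent to $(v,v)$. An upper bound on this sum confines the eigenvalues of $y$ and $z$ to an interval $[m,m']\subset\,]0,\infty[$. It therefore confines $y$ and $z$ to the compact subset $(me+\mathcal K)\cap(m'e-\mathcal K)$ of $\mathcal K^0$. Since $\Psi$ and the $J_k$ are continuous, a minimizer $(y,z)$ exists.

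Fix $h\in V$. For small $|t|$ we have $e+th\in\mathcal K^0$, so by Lemma 2.1(i) the pair $(P(e+th)y,\,P(e+th)^{-1}z)$ is admissible in the minimization. The definition of $P$ gives
$$P(e+th)^{\pm1}=I\pm2tL(h)+O(t^2).$$
The derivative of the objective at $t=0$ must vanish. With $\chi(t):=t\psi'(t)$, this reads
$$0=\langle\psi'(y),h\circ y\rangle-\langle\psi'(z),h\circ z\rangle=\langle h,\chi(y)-\chi(z)\rangle.$$
As $h$ is arbitrary, $\chi(y)=\chi(z)$.

Now $\chi'(t)=t\psi''(t)+\psi'(t)$ is positive: by (E1) for $t<1$, and trivially for $t\ge1$. So $\chi$ is injective, and applying $\chi^{-1}$ gives $y=z$. By Lemma 2.1(ii), $\Psi(y)=\Psi(v)$. The minimum value is therefore $2\Psi(v)$. $\square$

## 5 Analysis of the Iterations

### 5.1 The Effect of a $\mu$-Update

**Lemma 5.1** *For $v\in\mathcal K^0$ and $\xi>1$, one has $\Psi(\xi v)\le r\psi\big(\xi\varrho(\Psi(v)/r)\big)$.*

*Proof* Let $g(a):=\psi(\xi\varrho(a))$ for $a\ge0$. For $a>0$ we have $g'(a)=\xi\psi'(\xi t)/\psi'(t)$, where $t=\varrho(a)$. Condition (E4) says that this quotient decreases in $t$. So $g$ is increasing and concave.

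We claim that $\psi(\xi t)\le g(\psi(t))$ for all $t>0$. Equality holds for $t\ge1$. For $t<1$, the point $\xi t$ lies between $t$ and $\xi$, so convexity gives $\psi(\xi t)\le\max\{\psi(t),\psi(\xi)\}$. This is at most $g(\psi(t))$, because $g(a)\ge a$ and $g(a)\ge g(0)=\psi(\xi)$.

Summing the claim over the eigenvalues of $v$ and using Jensen's inequality, we get $\Psi(\xi v)\le r\,g(\Psi(v)/r)$. $\square$

A $\mu$-update takes place when $\Psi(v)\le\tau$, and it divides $v$ by $\sqrt{1-\theta}$. The barrier value after the update is therefore at most
$$\overline\Psi:=r\psi(t_0),\qquad\text{where } t_0:=\frac{\varrho(\tau/r)}{\sqrt{1-\theta}}. \tag{7}$$
By Taylor's theorem and (E2), we also have
$$\overline\Psi\le\tfrac r2\,\psi''(1)(t_0-1)^2. \tag{8}$$

### 5.2 The Default Step

The default step size of [1, 7] is
$$\alpha:=\frac1{\psi''(\rho(2\delta))}. \tag{9}$$

**Theorem 5.1** *The pair $(x_+,s_+):=(x,s)+\alpha(\Delta x,\Delta s)$ is strictly feasible, and the corresponding element $v_+$ satisfies*
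$$\Psi(v_+)\le\Psi(v)-\alpha\delta^2.$$

*Proof* Put $m:=\rho(2\delta)$. Every eigenvalue $\lambda$ of $v$ satisfies $|\psi'(\lambda)|\le2\delta$, so $\lambda_{\min}(v)\ge\rho(\delta)\ge m$. By the definition of $\rho$ and (E2),
$$2\delta=\psi'(\rho(\delta))-\psi'(m)\le\psi''(m)\,(\rho(\delta)-m).$$
That is, $2\alpha\delta\le\rho(\delta)-m$. By (2) and (6), all eigenvalues of $v+\alpha d_x$ and $v+\alpha d_s$ are then at least $m$.

By (3) and (5), $(x_+,s_+)/\sqrt\mu$ is a scaling of $(v+\alpha d_x,v+\alpha d_s)$, so the new pair is strictly feasible. By (3) applied to the new pair, $(x_+,s_+)/\sqrt\mu$ is also a scaling of $(v_+,v_+)$. Hence $(v+\alpha d_x,v+\alpha d_s)$ is equivalent to $(v_+,v_+)$. Theorem 4.1, Lemma 4.1, (4) and (6) now give
$$\begin{aligned}
2\Psi(v_+)&\le\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\\
&\le2\Psi(v)+\alpha\langle\psi'(v),d_x+d_s\rangle+\tfrac12\alpha^2\psi''(m)\big(\|d_x\|^2+\|d_s\|^2\big)\\
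&\le2\Psi(v)-4\alpha\delta^2+2\alpha\delta^2. \qquad\square
\end{aligned}$$

### 5.3 The Decrease in Terms of the Barrier Value

**Lemma 5.2** *For $v\in\mathcal K^0$, one has $2\delta(v)\ge\psi'(\varrho(\Psi(v)))$.*

*Proof* Let $H(a):=\psi'(\varrho(a))^2$ for $a\ge0$. For $a>0$ we have $H'(a)=2\psi''(\varrho(a))$, which is decreasing by (E2). So $H$ is concave with $H(0)=0$, and hence subadditive.

The function $\psi'(t)^2-H(\psi(t))$ vanishes for $t\ge1$. For $t<1$ its derivative is
$$2\psi'(t)\big[\psi''(t)-\psi''(\varrho(\psi(t)))\big],$$
which is negative by (E2). The function is therefore non-negative everywhere. Summing over the eigenvalues of $v$,
$$4\delta^2=\sum_i\psi'(\lambda_i)^2\ge\sum_iH(\psi(\lambda_i))\ge H(\Psi(v)). \qquad\square$$

For $\sigma\ge0$, define
$$D(\sigma):=\frac{\sigma^2}{4\psi''(\rho(\sigma))},$$
so that $\alpha\delta^2=D(2\delta)$. In terms of $t=\rho(\sigma)$ we have $D=\psi'(t)^2/(16\psi''(t))$. The derivative of this expression in $t$ is $\psi'\,(2\psi''^2-\psi'\psi''')/(16\psi''^2)$, which is negative for $t<1$ by (E3). Since $\rho$ is decreasing, $D$ is increasing. Theorem 5.1 and Lemma 5.2 thus yield
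$$\Psi(v_+)\le\Psi(v)-D\big(\psi'(\varrho(\Psi(v)))\big). \tag{10}$$

## 6 The Complexity Theorem

Let $\beta>0$ and $\gamma\in\,]0,1]$ be constants such that
$$D\big(\psi'(\varrho(a))\big)\ge\beta a^{1-\gamma}\qquad\text{for all }a>\tau. \tag{11}$$
Such constants always exist: one may take $\gamma=1$ and $\beta=D(\psi'(\varrho(\tau)))$.

**Theorem 6.1** (Lesaja and Roos [1]) *Let $M$ be monotone, let $\psi$ be eligible, and let $\beta,\gamma$ satisfy (11). Run the Generic Algorithm with the step size (9) and with $\varepsilon<r\mu^0$. Then all iterates are strictly feasible. If a $\mu$-update produces the barrier value $\Psi_0$, then $\Psi_0\le\overline\Psi$, and that outer iteration contains at most $\Psi_0^\gamma/(\beta\gamma)$ inner iterations. The total number $N$ of inner iterations satisfies*
$$N\le\frac{\overline\Psi^{\,\gamma}}{\beta\gamma}\left\lceil\frac1\theta\log\frac{r\mu^0}{\varepsilon}\right\rceil. \tag{12}$$

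*Proof* Strict feasibility follows from Theorem 5.1, and $\Psi_0\le\overline\Psi$ was shown in Sect. 5.1. Let $\Psi_0,\Psi_1,\dots$ be the successive barrier values within one outer iteration. If $\Psi_k>\tau$, then the concavity of $a\mapsto a^\gamma$, together with (10) and (11), gives
$$0\le\Psi_{k+1}^\gamma\le\Psi_k^\gamma+\gamma\Psi_k^{\gamma-1}(\Psi_{k+1}-\Psi_k)\le\Psi_k^\gamma-\beta\gamma.$$
This can happen at most $\Psi_0^\gamma/(\beta\gamma)$ times.

After $k\ge1$ outer iterations, $\mu=(1-\theta)^k\mu^0<\exp(-\theta k)\mu^0$. So the algorithm stops after at most $\lceil\theta^{-1}\log(r\mu^0/\varepsilon)\rceil$ outer iterations. $\square$

Condition (11) is the hypothesis [1, (58)] on the size of the decrease, and (12) is the bound [1, (61)]. That bound is written for $\mu^0=1$ and omits the rounding of the number of outer iterations. The constant in the denominator is the product $\beta\gamma$, as in the worked example in [1, Sect. 7.2].

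## 7 Bounds for Ten Kernel Functions

Table 1 lists the ten kernel functions treated in [1], with $\mathrm e=\exp(1)$. Their eligibility is a matter of univariate calculus and, as in [1], we take it as known; see [7, 8, 16]. Each of them has the form
$$\psi'(t)=t^p-b(t),$$
where $p\in[0,1]$ and $b$ is positive and decreasing, with $b(1)=1$. Where $q$ does not occur in $\psi_i$, it is a parameter of the analysis only.

**Table 1** The kernel functions, and the constants in (14)

| $i$ | $\psi_i(t)$ | $p$ | $b(t)$ | $q$ | $C$ |
|---|---|---|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | $1$ | $t^{-1}$ | $1$ | $2$ |
| 2 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $1$ | $1+\frac{t^{-q}-1}q$ | $>1$ | $3q$ |
| 3 | $\frac{t^2-1}2+\frac{(\mathrm e-1)^2}{\mathrm e(\mathrm e^t-1)}-\frac{\mathrm e-1}{\mathrm e}$ | $1$ | $\frac{\sinh^2(1/2)}{\sinh^2(t/2)}$ | $2$ | $4$ |
| 4 | $\frac12(t-\frac1t)^2$ | $1$ | $t^{-3}$ | $3$ | $6$ |
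| 5 | $\frac{t^2-1}2+\mathrm e^{1/t-1}-1$ | $1$ | $t^{-2}\mathrm e^{1/t-1}$ | any $\ge1$ | $16q^2$ |
| 6 | $\frac{t^2-1}2-\int_1^t\mathrm e^{1/\xi-1}d\xi$ | $1$ | $\mathrm e^{1/t-1}$ | any $\ge1$ | $16q^2$ |
| 7 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $1$ | $t^{-q}$ | $>1$ | $2q$ |
| 8 | $t-1+\frac{t^{1-q}-1}{q-1}$ | $0$ | $t^{-q}$ | $>1$ | $2q$ |
| 9 | $\frac{t^{1+p}-1}{1+p}-\log t$ | $[0,1]$ | $t^{-1}$ | $1$ | $2$ |
| 10 | $\frac{t^{1+p}-1}{1+p}+\frac{t^{1-q}-1}{q-1}$ | $[0,1]$ | $t^{-q}$ | $>1$ | $2q$ |

### 7.1 Two Common Inequalities

**Lemma 7.1** *In every row of Table 1,*
$$t^p(1-1/t)\le\psi'(t)\le t^p\qquad(t\ge1), \tag{13}$$
$$\psi''(t)\le C\,b(t)^{1+1/q}\qquad(0<t\le1). \tag{14}$$

*Proof* Inequality (13) says that $0\le b(t)\le t^{p-1}$ for $t\ge1$. This is clear if $p=1$, and otherwise $b(t)=t^{-q}\le t^{-1}$.

For (14), let $t\le1$, so that $b=b(t)\ge1$.

- If $b=t^{-q}$, then $\psi''=pt^{p-1}+qt^{-q-1}\le2qb^{1+1/q}$.
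- For $i=2$ we have $t^{-q}\le qb$. Since $q^{1/q}<\frac32$, we get $\psi''=1+t^{-q-1}\le2(qb)^{1+1/q}\le3qb^{1+1/q}$.
- For $i=3$ we have $\psi''=1+b\coth(t/2)\le1+b^{3/2}\coth(1/2)\le4b^{3/2}$.
- For $i=5,6$ we have $\psi''\le4b/t^2$ and $1/t\le1+\log b\le2qb^{1/(2q)}$. Hence $\psi''\le16q^2b^{1+1/q}$. $\square$

### 7.2 Large and Small Updates

In a *large-update* method, $\theta$ is a fixed constant and $\tau=O(r)$. In a *small-update* method, $\tau=O(1)$ and $\theta=\Theta(1/\sqrt r)$, with $\theta$ bounded away from $1$. Put $\ell:=\max\{1,\log(r\mu^0/\varepsilon)\}$.

**Theorem 7.1** *Let $r\ge2$. For the functions in Table 1, the number $N$ in Theorem 6.1 satisfies the bounds in Table 2. The implied constants do not depend on $p$ or $q$.*

**Table 2** Iteration bounds

| $i$ | Small update | Large update |
|---|---|---|
| 1, 9 | $O(\sqrt r\,\ell)$ | $O(r\ell)$ |
| 2 | $O(q\sqrt r\,\ell)$ | $O(qr^{\frac{q+1}{2q}}\ell)$ |
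| 3 | $O(\sqrt r\,\ell)$ | $O(r^{3/4}\ell)$ |
| 4 | $O(\sqrt r\,\ell)$ | $O(r^{2/3}\ell)$ |
| 5, 6 | $O(\sqrt r\,\ell)$ | $O(\sqrt r\,(\log r)^2\ell)$ |
| 7 | $O(q^2\sqrt r\,\ell)$ | $O(qr^{\frac{q+1}{2q}}\ell)$ |
| 8 | $O(q^2\sqrt r\,\ell)$ | $O(qr\ell)$ |
| 10 | $O(q^2\sqrt r\,\ell)$ | $O(qr^{\frac{p+q}{q(1+p)}}\ell)$ |

*Proof* Integrating (13) gives, for $t\ge1$,
$$t-1-\log t\le\psi(t)\le\frac{t^{1+p}-1}{1+p}\le\frac{t^2-1}2. \tag{15}$$

*The constants $\beta$ and $\gamma$.* Let $a\ge1$ and $\sigma:=\psi'(\varrho(a))$. By (15), $\varrho(a)\ge\sqrt3$ and $\varrho(a)\ge a^{1/(1+p)}$. So (13) gives $\sigma\ge\frac25a^{p/(1+p)}\ge\frac25$. At $m:=\rho(\sigma)$ we then have $b(m)=2\sigma+m^p\le5\sigma$, and (14) gives $\psi''(m)\le25C\sigma^{1+1/q}$. Hence
$$D(\sigma)\ge\frac{\sigma^{1-1/q}}{100C}\ge\frac{a^{1-\gamma}}{250C},\qquad\text{where }\gamma:=\frac{p+q}{q(1+p)}\in[\tfrac12,1].$$
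Thus (11) holds with $\beta=1/(250C)$, and (12) yields $N=O(C\,\overline\Psi^{\,\gamma}\ell/\theta)$.

*The value $\overline\Psi$.* For $a\ge0$, the number $t=1+\sqrt{2a}+a$ is at most $\exp(\sqrt{2a})$. By (15), $\psi(t)\ge a$, that is,
$$\varrho(a)\le1+\sqrt{2a}+a.$$
For large updates, this gives $t_0=O(1)$, so $\overline\Psi=O(r)$ by (7) and (15). For small updates, it gives $t_0-1=O(1/\sqrt r)$, so $\overline\Psi=O(\psi''(1))$ by (8). Since $\psi''(1)\ge1$ by (13), we obtain
$$N=O(Cr^\gamma\ell)\quad\text{(large updates)},\qquad N=O(C\psi''(1)\sqrt r\,\ell)\quad\text{(small updates)}.$$

Finally, $\psi''(1)=p+q\le2q$ for $i=7,8,10$, and $\psi''(1)\le4$ in the other rows. For $i=5,6$, take $q=1$ for small updates. For large updates take $q=1+\log r$, so that $r^\gamma\le\sqrt{\mathrm er}$. Substituting the values from Table 1 gives Table 2. $\square$

For $\mu^0=1$ these are the bounds of [1, Table 2]. In particular, $\psi_2$ and $\psi_7$ with $q=1+\log r$ give the large-update bound $O(\sqrt r\,(\log r)\,\ell)$.

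## 8 Concluding Remarks

Beyond the definition of the search direction, the Jordan structure enters the proof only through (2), Lemmas 2.1 and 4.1, and Theorem 4.1. None of these requires the algebra to be simple or uses the classification of symmetric cones. The role of each eligibility condition is also visible. Condition (E1) forces the two components of a minimizing pair to coincide, and (E2) controls the Taylor remainders and gives Lemma 5.2. Condition (E3) makes $D$ increasing, and (E4) makes $g$ concave.

Monotonicity of $M$ was used only for the solvability of (4) and for (6). Suppose instead that, for some $\kappa\ge0$ and at every iterate,
$$\langle d,\overline Md\rangle\ge-\kappa\|d+\overline Md\|^2\qquad\text{for all }d\in V.$$
This is the inequality available for the Cartesian $P_*(\kappa)$ problems studied in [10]. Then $I+\overline M$ is still injective, and (6) holds with $4(1+2\kappa)\delta^2$ on the right. The proof of Theorem 5.1 applies with the step size (9) divided by $1+2\kappa$, and the bound (12) is multiplied by $1+2\kappa$.
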